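\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}

\title{A Faster FPTAS for the Replenishment Storage Problem with Bounded Cycle Lengths, and a Lower Bound under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Replenishment Storage problem (RSP), $n$ items are reordered periodically at integer times, and the orders are to be staggered so that the peak total inventory is smallest. For a constant joint cycle length $k$, Hochbaum and Rao gave a $(1+\eps)$-approximation in time $O(n^{k+1}/\eps^k)$. For every fixed set of cycle lengths we give a deterministic scheme with running time $O(n+\eps^{-w}\,\mathrm{polylog}(1/\eps))$. The exponent $w$ is at most $\min\{k-1,c^2/4\}$, where $c$ is the longest individual cycle, and it is $c-1$ when there are only two cycle lengths. By comparison, $k$ can be exponential in $c$. We also prove that, under the Exponential Time Hypothesis (ETH), a fully polynomial scheme that handles all cycle lengths up to $c$ needs exponent $c^{2-o(1)}$ in $1/\eps$.
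\end{abstract}

\section{Introduction}

A warehouse that stocks several periodically reordered items can save space by staggering their orders. The Replenishment Storage problem (RSP), also known as discrete inventory staggering, asks for the staggering that needs the least space.

There are $n$ items. Item $i$ receives an order of positive integer size $s_i$ once every $k_i$ time units, at integer times. Its stock is consumed at a constant rate and runs out just as the next order arrives. We choose the time of the first order of each item so as to minimize the peak of the total inventory. The number $k=\mathrm{lcm}(k_1,\dots,k_n)$ is the \emph{joint cycle length}. An instance is \emph{single-cycle} when the $k_i$ are all equal and \emph{multi-cycle} otherwise.

The problem is NP-hard already for $k=2$ \cite{Hall}. One therefore looks for a fully polynomial time approximation scheme (FPTAS), that is, an algorithm that comes within a factor $1+\eps$ of the optimum in time polynomial in the input size and $1/\eps$. Hochbaum and Rao \cite{HR20} gave one for constant $k$, with running time $O(n^{k+1}/\eps^k)$. Both exponents grow with $k$, and $k$ is large even for short cycles: it is $60$ for the lengths $2,\dots,6$. We make the dependence on $n$ linear and additive, and we replace the exponent of $1/\eps$ by one that is at most quadratic in the longest individual cycle. For the lengths $2,\dots,6$ the new exponent is $7$.

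\subsection{Related Literature}

For the single-cycle RSP, Hall \cite{Hall} gave a $(1+2/k)$-approximation. Hochbaum and Rao \cite{HR19} gave a single-cycle FPTAS with running time $O(n/\eps^{2k})$ for constant $k$, and proved strong NP-hardness when $k$ is part of the input. In \cite{HR20} they call this running time fixed-parameter tractable, and they ask whether the multi-cycle problem has a scheme of the same kind.

Alon and Segev \cite{AS} gave polynomial time approximation schemes for several wider classes. These include instances with polynomially bounded $k$ and instances with constantly many distinct cycle lengths. Both classes are strongly NP-hard, and the schemes are not fully polynomial. For constant $k$ we know of no earlier multi-cycle FPTAS faster than that of \cite{HR20}.

The closest algorithmic work concerns partitioning and scheduling. Schemes that are linear in $n$ have long been known for a fixed number of machines \cite{JP}. Chen, Lian, Mao and Zhang approximated Partition in time near-linear in $n+1/\eps$, first with randomization \cite{CLMZ24} and then without \cite{CLMZ25}. A recent paper \cite{Qm} gives a randomized FPTAS for $m$ related machines, with $m$ fixed, in time near-linear in $n+\eps^{-(m-1)}$. It covers the makespan and other well-behaved functions of the machine loads. In the single-cycle case our exponent is the same as theirs, and our algorithm is deterministic.

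Bringmann, D\"urr and W\k{e}grzycki \cite{BDW} proved that Bin Packing with $k$ bins of capacity $T$ has no $2^{o(n)}T^{o(k)}$ time algorithm under the Exponential Time Hypothesis (ETH).

\subsection{Contributions}

Let $K$ be a finite set of cycle lengths, with largest element $c\ge2$ and least common multiple $k$. Define
\[
r(K)=\bigl|\{\,j/a : a\in K,\ j\in\Z,\ 0<j<a\,\}\bigr|,\qquad
w(K)=\min_{K=K_1\sqcup K_2}\max\{r(K_1),r(K_2)\}.
\]
Equal fractions are counted once, and one part of the partition may be empty.

Our first result (Theorem~\ref{thm:main}) is a deterministic FPTAS for each fixed $K$, with running time
\[
O\bigl(n+\eps^{-w(K)}\,\mathrm{polylog}(1/\eps)\bigr).
\]
The constant and the degree of the polylogarithm depend on $K$. Since $w(K)\le k-1$, this improves on \cite{HR20} for every $K$, and it answers the question above affirmatively. The possible inventory profiles span $r(K)$ dimensions. The exponent $w(K)$ can be smaller than this because the algorithm never lists the profiles of the whole instance.

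Our second result (Theorem~\ref{thm:lower}) is that, under ETH, the exponent of $1/\eps$ must be at least $c^{2-o(1)}$ for $K=\{1,\dots,c\}$, whatever polynomial in $n$ is allowed. Any one or two of these lengths can be handled with exponent at most $c-1$, so the additional difficulty comes from the interaction of many different cycles. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
\caption{The exponent of $1/\eps$ for fixed cycle lengths. The scheme of \cite{HR20} has a further factor $n^{k+1}$. Ours has a polylogarithmic factor and an additive term $O(n)$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Cycle lengths & \cite{HR20} & Here & Lower bound under ETH\\
\hline
all divisors of $k$ & $k$ & $k-1$ & not $o(k)$, from \cite{BDW}\\
two lengths $a<c$ & $\mathrm{lcm}(a,c)$ & $c-1$ & not $o(c)$, from \cite{BDW}\\
all lengths up to $c$ & $e^{(1+o(1))c}$ & at most $c^2/4$ & $c^{2-o(1)}$ (here)\\
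\hline
\end{tabular}
\end{table}

The algorithm uses the dichotomy of \cite{CLMZ24,CLMZ25}: tables of subset sums are either small enough for sparse convolution, or so large that a whole interval of sums can be approximately attained. We derive the second alternative by a pigeonhole argument. With several order times there is an extra difficulty, since a lightly loaded time may take the very items that made the tables large. We handle it by solving a relaxation, which is refined whenever its solution cannot be realized. The two parts $K_1,K_2$ are combined by meeting in the middle \cite{HS} with dominance queries, as in \cite{ILPS}. The lower bound borrows the reuse of digits through greedy coloring from \cite{BDW}, and two-phase routing from \cite{VB}. Its new ingredient is a network of residue classes that passes information between different cycle lengths.

\subsection{Paper Overview}

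Section~\ref{sec:prelim} gives the notation and the tools. Section~\ref{sec:fptas} develops the approximation scheme, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Fix $K$, $c$ and $k$ as above, and assume $k_i\in K$ for all $i$. An \emph{assignment} $\tau$ gives each item $i$ an \emph{offset} $\tau_i\in\Z_{k_i}$, and the item is ordered at the times $t\equiv\tau_i\pmod{k_i}$. The inventory level at time $t\in\Z_k$ is
\[
V_t(\tau)=\sum_{i=1}^n s_i\Bigl(1-\frac{(t-\tau_i)\bmod k_i}{k_i}\Bigr).
\]
The peak is $V(\tau)=\max_tV_t(\tau)$, and $V^*$ is its minimum over all assignments. We write $s(X)$ for the total size of a set $X$ of items, $S$ for the total size of all items, and $Q_t(\tau)$ for the total size ordered at time $t$. An assignment is \emph{level} if $Q_t(\tau)$ does not depend on $t$. As in \cite{HR20}, arithmetic operations on input numbers have unit cost.

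\subsection{Inventory profiles}

The two identities in the next proof are those of \cite{HR19}.

\begin{lemma}\label{lem:level}
We have $V^*\ge S/2$. If a level assignment exists and $\eps\le1/(2k^2S)$, then every assignment with peak at most $(1+\eps)V^*$ is level.
\end{lemma}

\begin{proof}
For every assignment, the average of $V_t$ over $t$ is $\bar V=\sum_is_i(k_i+1)/(2k_i)$, which lies in $[S/2,S]$. Also $V_t-V_{t-1}=Q_t-D$, where $D=\sum_is_i/k_i$ is the average of $Q_t$. So $V_t$ is constant exactly for the level assignments, and their peak is $\bar V$. For any other assignment some $V_t$ is at least $1/k$ below the peak, because all $kV_t$ are integers. Its peak is then at least $\bar V+1/k^2>(1+\eps)\bar V$.
\end{proof}

An assignment of a set of items of cycle length $a$ has a \emph{load vector} $y=(y_j)_{j\in\Z_a}$, where $y_j$ is the total size of the items with offset $j$. These items contribute
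\[
\Pi_a(y)_t=\sum_{j\in\Z_a}y_j\Bigl(k-\frac ka\bigl((t-j)\bmod a\bigr)\Bigr)
\]
to $kV_t$. The linear map $\Pi_a$ has integer coefficients in $[0,k]$. In particular, changing the load vectors by a total of $\Delta$ in $\ell_1$-norm changes the peak by at most $\Delta$.

\begin{lemma}\label{lem:dim}
Let $K'\subseteq K$ and $N\ge1$. Fix lengths $a_1,\dots,a_G\in K'$ and nonnegative integers $m_1,\dots,m_G$ with sum at most $N$. Let each $z^g$ range over the nonnegative integer vectors indexed by $\Z_{a_g}$ with coordinate sum $m_g$. Then $\sum_g\Pi_{a_g}(z^g)$ takes at most $(kN+1)^{r(K')}$ values.
\end{lemma}

\begin{proof}
If $z$ and $z'$ have the same coordinate sum, then $\Pi_a(z)-\Pi_a(z')$ has period $a$ and mean zero. It is therefore a combination of the functions $t\mapsto \exp(2\pi\mathrm{i}\,jt/a)$ with $0<j<a$. So all the values lie in an affine space of dimension at most $r(K')$. On this space, some set of at most $r(K')$ coordinates determines the others. Each coordinate is an integer in $[0,kN]$.
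\end{proof}

\begin{lemma}\label{lem:w}
We have $c-1\le w(K)\le\min\{k-1,c^2/4\}$. If $|K|\le2$, then $w(K)=c-1$.
\end{lemma}

\begin{proof}
The lower bound and the last statement follow from $r(\{a\})=a-1$. Every fraction counted by $r(K)$ is a multiple of $1/k$ in $(0,1)$, so $r(K)\le k-1$. Finally, split $K$ into its even and its odd lengths. For either part $K'$ we have $r(K')\le\sum_{a\in K'}(a-1)\le c^2/4$.
\end{proof}

\subsection{Sumsets and range queries}

We use two known algorithms, both deterministic. The first is Theorem~1 of \cite{BFN} applied to indicator vectors, after points are encoded as integers in base $2M+1$.

\begin{lemma}[\cite{BFN}]\label{lem:sumset}
Fix $d$. For nonempty $A,B\subseteq\{0,\dots,M\}^d$, the set $A+B=\{y+z:y\in A,z\in B\}$ can be computed in time $O(|A+B|\,\mathrm{polylog}\,M)$.
\end{lemma}

Given one element of $A+B$, we can recover a pair of summands within the same bound, by sorting $B$ and scanning $A$.

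\begin{lemma}[\cite{Bentley}]\label{lem:range}
Fix $d$. A set of $M$ points in $\Z^d$ can be preprocessed in time $O(M\,\mathrm{polylog}\,M)$ so that, given an axis-parallel box, one can return a point of the set in the box, or report that there is none, in time $\mathrm{polylog}\,M$.
\end{lemma}

\section{An approximation scheme for a fixed set of cycle lengths}\label{sec:fptas}

Items of cycle length $1$ add the same amount to every inventory level, so we set them aside. Let $N=2^H$ be a power of two. It is chosen in Section~\ref{sec:bound}, and it exceeds a sufficiently large constant that depends on $K$. In this section the constants in $O(\cdot)$ depend only on $K$, and $\Ot(\cdot)$ also hides a factor $H^{O(1)}$.

\subsection{The scaled instance}

Call an item small if its size is less than $S/N$. For each cycle length, pack the small items greedily into bundles with sizes in $[S/N,2S/N)$, and discard the remainder, whose total size is less than $S/N$. Treat each bundle as a single item. Then replace every size $s$ by $\lfloor sN^2/S\rfloor$. This takes $O(n)$ time. The resulting \emph{scaled instance} has at most $N$ items. Their sizes are integers, each at least $N$, with sum at most $N^2$.

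\begin{lemma}\label{lem:scale}
An assignment of the scaled instance whose peak exceeds the scaled optimum by at most $\Delta$ yields, in time $O(n)$, an assignment of the original instance with peak at most $V^*+S\Delta/N^2+O(S/N)$.
\end{lemma}

\begin{proof}
Take an optimal original assignment and one cycle length. Let $Z$ be the total size of the small items of this length. Cut $[0,Z)$ into consecutive intervals whose lengths are the loads that these items put on the offsets. Lay the bundles end to end from $0$, and give each the offset whose interval contains its left endpoint. For $x\in[0,Z]$, the bundles that start before $x$ have total size within $2S/N$ of $x$. So each load changes by at most $4S/N$. Rounding sizes down cannot raise the peak. Hence $S/N^2$ times the scaled optimum is at most $V^*+O(S/N)$.

Conversely, take a scaled assignment, unpack the bundles, and give the discarded items arbitrary offsets. In the original units, undoing the rounding adds at most $N\cdot S/N^2$ to the peak. The discarded items add at most $|K|S/N$.
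\end{proof}

From now on sizes refer to the scaled instance. A \emph{class} consists of the items with a given cycle length $a$ and with sizes in $[b,2b)$, where $b\in[N,N^2]$ is a power of two. There are $O(H)$ classes. A class has at most $N^2/b$ items. We place them, once and for all, at distinct leaves of a complete binary tree with $N^2/b$ leaves. The tree has height at most $H$. The next three subsections concern one class.

\subsection{Tables of rounded sums}

A \emph{precision} is a power of two $\rho$ with $H^2\le\rho\le N$. It defines a rounded addition $\oplus$ on integers that are zero or at least $b$. Put $0\oplus0=0$. Otherwise let $e$ be the largest power of two not exceeding $\max\{y,z\}$. Round $y$ and $z$ down to multiples of the integer $e/\rho$, and let $y\oplus z$ be the sum of the results. Then
\[
e\le y\oplus z<4e\qquad\text{and}\qquad(1-2/\rho)(y+z)\le y\oplus z\le y+z.
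\]

For a set $X$ of items of the class, define $\sigma_v(X)$ at each node $v$ of the tree. At a leaf that holds an item $i\in X$ it is $s_i$, and at other leaves it is $0$. At a node with children $v',v''$ it is $\sigma_{v'}(X)\oplus\sigma_{v''}(X)$. We write $\sigma(X)$ for the value at the root. If $X$ lies below $v$, induction gives $(1-2H/\rho)s(X)\le\sigma_v(X)\le s(X)$. Since $\rho\ge4H$, it follows that
\begin{equation}\label{eq:error}
s(X)\le2\sigma_v(X),\qquad 0\le s(X)-\sigma_v(X)\le\frac{2H}{\rho}s(X)\le\frac{4H}{\rho}\sigma_v(X).
\end{equation}

For a subset $U$ of the class and a power of two $x\in[b,N^2]$, let
\[
A_v=\{\sigma_v(X):X\subseteq U\},\qquad n_v(x)=|A_v\cap[x,2x)|.
\]
At an internal node, a value in $[x,2x)$ comes from an addition with $e\in\{x/2,x\}$. It is thus a multiple of $x/(2\rho)$, and so $n_v(x)\le2\rho$.

\begin{definition}
Let $L=48cH^2$. The set $U$ is \emph{$\rho$-sparse} if, for every $h\ge1$ and every $x$, the sum of $n_v(x)$ over the nodes $v$ of height $h$ is at most $LN$.
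\end{definition}

A subset of a $\rho$-sparse set is $\rho$-sparse. For the least precision $\rho_0$, every set is $\rho_0$-sparse, because each of the sums is at most $(N/2)\cdot2\rho_0<2H^2N$.

\begin{lemma}\label{lem:tables}
\begin{enumerate}
\item[(a)] In time $\Ot(N)$ we can decide whether $U$ is $\rho$-sparse. If it is not, we obtain a number $x$ and a set of internal nodes of equal height with $\sum_vn_v(x)>LN$, together with their tables $A_v$. Given two values from each of these tables, we can find subsets of $U$ below the respective nodes that attain them, in total time $\Ot(N)$.
\item[(b)] If $U$ is $\rho$-sparse, then in time $\Ot(N^{a-1})$ we can compute
\[
T=\{(\sigma(X_1),\dots,\sigma(X_{a-1})):X_1,\dots,X_{a-1}\subseteq U\text{ pairwise disjoint}\}.
\]
Within the same bound we can find sets that attain a given element of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $d\ge1$, let $T_v$ be the set of vectors $(\sigma_v(X_1),\dots,\sigma_v(X_d))$ over pairwise disjoint subsets of $U$. A leaf has at most $d+1$ such vectors. At an internal node, $T_v=T_{v'}\oplus T_{v''}$, where $\oplus$ acts coordinatewise.

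The \emph{type} of a vector records, for each coordinate, whether it is zero and, if not, which interval $[x,2x)$ contains it. There are at most $(H+2)^d$ types. Once the types of the two operands are fixed, so is the rounding unit in each coordinate. Thus $T_v$ is a union of $H^{O(1)}$ ordinary sumsets of rounded vectors. By Lemma~\ref{lem:sumset} it can be computed in time $\Ot(|T_{v'}|+|T_{v''}|+|T_v|)$, and one of its elements can be split into operands in the same time. Tracing an element down to the leaves therefore takes time near-linear in the total size of the tables in the subtree.

For (a), take $d=1$ and process the nodes by increasing height. Stop as soon as the running sum for some pair $(h,x)$ exceeds $LN$. There are $O(H^2)$ pairs and $O(N)$ nodes, and a single table has size $O(H\rho)$. So the computed tables have total size $\Ot(N)$. Nodes of equal height have disjoint subtrees, which gives the bound for finding the subsets.

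For (b), take $d=a-1$. Since $T_v\subseteq A_v^d$, we have $\sum_v|T_v|\le(\sum_v|A_v|)^d=\Ot(N^d)$.
\end{proof}

\subsection{Attaining large loads}

We next show that a set that is not sparse can approximately attain any prescribed loads, provided that they are all large.

\begin{lemma}\label{lem:fill}
Suppose $U$ is not $\rho$-sparse. Let $J\subseteq\Z_a$ be nonempty, and let $y_j\ge8\rho N$ $(j\in J)$ be integers with sum $s(U)$. In time $\Ot(N)$ we can partition $U$ into sets $U_j$ $(j\in J)$ with $|s(U_j)-y_j|\le2cN$.
\end{lemma}

\begin{proof}
Fix $j_0\in J$. We reserve pairs of subsets whose sizes differ by controlled amounts, and use them to correct a greedy assignment.

\emph{Choosing nodes.} Take $x$ and the nodes of height $h$ given by Lemma~\ref{lem:tables}(a). Write $n_v=n_v(x)$, drop the nodes with $n_v=0$, and let $M$ be the number that remain. The items below a node of height $h$ have total size less than $2^{h+1}b$. Hence $x\le2^hb$, and $M\le N^2/(2^hb)\le N^2/x$.

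Put $q=\rho N/x$. From $LN<2\rho M\le2qN$ we get $q>L/2$, and $q$ is an integer because it is a power of two. Keep the $\min\{q,M\}$ nodes with the largest $n_v$. Since $\min\{q,M\}/M\ge\rho/N$, they satisfy
\[
\sum_v n_v>L\rho=2cH\cdot24H\rho.
\]
As $n_v\le2\rho$, we can greedily form $2cH$ disjoint batches of these nodes, each with $22H\rho\le\sum n_v\le24H\rho$. Give a separate batch to every pair $(j,u)$, where $j\in J\setminus\{j_0\}$ and $u\in[N,b]$ is a power of two. There are at most $c(H+1)\le2cH$ such pairs.

\emph{Choosing subsets.} Let $v$ belong to the batch of $(j,u)$. Since $u\le b\le x$, we can cut $[x,2x)$ into $x/u$ intervals of length $u$. One of them contains at least $n_vu/x$ elements of $A_v$, all multiples of $x/(2\rho)$. The largest and the smallest of these differ by at most $u$ and by at least $(n_vu-x)/(2\rho)$. Find subsets of $U$ below $v$ that attain these two values. Name them $X_v$ and $Y_v$ so that $g_v=s(X_v)-s(Y_v)\ge0$. They may overlap.

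By \eqref{eq:error}, each of the two sets has size less than $4x$, and its size exceeds its rounded value by an amount between $0$ and $8Hx/\rho$. Using $x/\rho=N/q$ and $q>8H$, we obtain
\[
\frac{n_vu}{2\rho}-\frac{9HN}{q}\le g_v\le u+\frac{8HN}{q}\le2u.
\]
A batch has at most $q$ nodes, so over the batch of $(j,u)$,
\begin{equation}\label{eq:gaps}
\sum_v g_v\ge11Hu-9HN\ge2u.
\end{equation}
Reserve the items of all the sets $X_v\cup Y_v$. These unions are pairwise disjoint, and their total size is at most $8xq=8\rho N$.

\emph{Filling the offsets.} Treat the offsets $j\in J\setminus\{j_0\}$ one at a time, and call $y_j-s(U_j)$ the deficit. Start with $U_j$ equal to the union of the sets $Y_v$ over the batches of $j$. The deficit is nonnegative because $y_j\ge8\rho N$. Add unused unreserved items until the next one does not fit or none is left. In the first case the deficit is less than $2b$. In the second it is zero, since the unreserved items have total size at least $s(U)-8\rho N\ge\sum_{j'\ne j_0}y_{j'}$ and no offset has been overfilled.

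Now take $u=b,b/2,\dots,N$ in turn. At the start of stage $u$ the deficit lies in $[0,4u]$. While it exceeds $2u$, take a new node $v$ from the batch of $(j,u)$ and replace $Y_v$ by $X_v$ in $U_j$. The deficit stays nonnegative because $g_v\le2u$. By \eqref{eq:gaps} the batch suffices to bring it into $[0,2u]$, as the next stage requires. The final deficit is at most $2N$.

All remaining items go to $U_{j_0}$. Its size exceeds $y_{j_0}$ by the sum of the deficits, which is at most $2cN$. The running time follows from Lemma~\ref{lem:tables}(a).
\end{proof}

\subsection{The relaxed load vectors}

A \emph{group} is a pair $(U,\rho)$ in which $U$ is a $\rho$-sparse subset of a class. It is \emph{closed} if $s(U)\le33c\rho N$ and \emph{open} otherwise. We describe the loads of a group in units of $N$, and we check only the small ones.

Let $z$ be a nonnegative integer vector indexed by $\Z_a$, and let $j_0$ be the first index of a largest coordinate. An offset $j$ is \emph{light} if $j\ne j_0$ and either the group is closed or $z_j<32\rho$.

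\begin{definition}
The vector $z$ is a \emph{candidate} for $(U,\rho)$ if $\sum_jz_j=\lfloor s(U)/N\rfloor$ and there are pairwise disjoint sets $X_j\subseteq U$, one for each light $j$, such that $|\sigma(X_j)-Nz_j|\le67cHN$.
\end{definition}

There are $O(N^{a-1})$ vectors with the required sum. Whether one of them is a candidate is a box query to the table $T$ of Lemma~\ref{lem:tables}(b). So all candidates can be listed in time $\Ot(N^{a-1})$.

\begin{lemma}\label{lem:complete}
For every partition $(U_j)_{j\in\Z_a}$ of $U$ there is a candidate $z$ with $|s(U_j)-Nz_j|\le N$ for all $j$.
\end{lemma}

\begin{proof}
Round each $s(U_j)/N$ up or down to an integer $z_j$ so that the sum is $\lfloor s(U)/N\rfloor$. Every light $j$ has $s(U_j)\le33c\rho N$, whether the group is open or closed. By \eqref{eq:error}, $|\sigma(U_j)-Nz_j|\le66cHN+N$. So we may take $X_j=U_j$.
\end{proof}

A candidate need not be close to a true load vector. When we fail to realize one, however, we can double the precision for all but a small part of the group.

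\begin{lemma}\label{lem:realize}
Given a candidate $z$ for $(U,\rho)$, in time $\Ot(N^{a-1})$ we can find one of the following.
\begin{enumerate}
\item[(i)] A partition $(U_j)_{j\in\Z_a}$ of $U$ with $|s(U_j)-Nz_j|=O(HN)$ for all $j$.
\item[(ii)] A set $U'\subseteq U$ such that $(U',2\rho)$ is a group and $(U\setminus U',\rho)$ is a closed group.
\end{enumerate}
If $(U,\rho)$ is closed, the outcome is (i).
\end{lemma}

\begin{proof}
Recover the sets $X_j$ for the light offsets. For these offsets $z_j\le33c\rho$, so $\sigma(X_j)=O(\rho N)$. Then \eqref{eq:error} gives
\begin{equation}\label{eq:light}
|s(X_j)-Nz_j|=O(HN).
\end{equation}
Let $U'=U\setminus\bigcup_jX_j$, and let $J$ be the set of offsets that are not light. Put $y_j=Nz_j$ for $j\in J\setminus\{j_0\}$, and choose $y_{j_0}$ so that $\sum_{j\in J}y_j=s(U')$. Since $0\le s(U)-N\sum_jz_j<N$, we have
\begin{equation}\label{eq:last}
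|y_{j_0}-Nz_{j_0}|=O(HN).
\end{equation}
If $J=\{j_0\}$, the sets $X_j$ together with $U_{j_0}=U'$ give (i). This covers every closed group.

Otherwise the group is open and $32\rho\le z_j\le N$ for all $j\in J$. In particular $2\rho$ is a precision. Since $\rho\ge H^2$ and $N$ is large, the errors in \eqref{eq:light} and \eqref{eq:last} are at most $\rho N$. So $y_j\ge16\rho N$ for $j\in J$, and $s(X_j)\le33\rho N$ for light $j$.

Test whether $U'$ is $2\rho$-sparse. If it is not, Lemma~\ref{lem:fill} with precision $2\rho$ partitions $U'$ among the offsets in $J$, and we have (i). If it is, we have (ii), because $U\setminus U'$ is a subset of a $\rho$-sparse set and has total size at most $33c\rho N$.
\end{proof}

\subsection{The algorithm and its approximation bound}\label{sec:bound}

Suppose the scaled items are partitioned into groups, and let $a_g$ be the cycle length of group $g$. The \emph{relaxed problem} is
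\[
\theta^*=\min\Bigl\{\max_{t\in\Z_k}\sum_g\Pi_{a_g}(z^g)_t\ :\ z^g\text{ is a candidate for }g,\text{ for every }g\Bigr\}.
\]

\begin{lemma}\label{lem:master}
If there are $O(H^2)$ groups, an optimal solution of the relaxed problem can be found in time $\Ot(N^{w(K)})$.
\end{lemma}

\begin{proof}
Listing the candidates takes time $\Ot(N^{c-1})$, and $c-1\le w(K)$. Let $K_1,K_2$ attain the minimum in the definition of $w(K)$. For $i=1,2$, let $P_i\subseteq\Z^k$ be the set of sums $\sum_g\Pi_{a_g}(z^g)$ over the groups with $a_g\in K_i$. Starting from $\{0\}$, compute it one group at a time by Lemma~\ref{lem:sumset}. By Lemma~\ref{lem:dim}, every intermediate set has $O(N^{r(K_i)})$ elements.

We have $\theta^*\le\theta$ exactly when, for some $f\in P_1$, the set $P_2$ contains a point $f'$ with $f'_t\le\theta-f_t$ for all $t$. By Lemma~\ref{lem:range} this can be tested in time $\Ot(|P_1|+|P_2|)$. Binary search over the integers in $[0,kN]$ gives $\theta^*$ and an optimal pair $f,f'$. We then trace the pair back through the sumsets to obtain the vectors $z^g$.
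\end{proof}

The algorithm starts with one group $(U,\rho_0)$ for each class $U$, and repeats the following round.
\begin{enumerate}
\item Solve the relaxed problem.
\item Apply Lemma~\ref{lem:realize} to every group and its chosen candidate.
\item If every outcome is (i), return the assignment given by the partitions. Otherwise replace one group with outcome (ii) by the two groups found for it.
\end{enumerate}

\begin{theorem}\label{thm:main}
Fix a finite set $K$ of cycle lengths with largest element $c\ge2$ and least common multiple $k$. For $0<\eps\le1/2$, the RSP with cycle lengths in $K$ has a deterministic $(1+\eps)$-approximation algorithm with running time
\[
O\bigl(n+\eps^{-w(K)}\,\mathrm{polylog}(1/\eps)\bigr),\qquad w(K)\le\min\{k-1,c^2/4\}.
\]
The constant and the degree of the polylogarithm depend only on $K$.
\end{theorem}

\begin{proof}
Only open groups are split. A split produces a closed group and a group of twice the precision. So each class has at most one open group at any time, and it undergoes at most $H$ splits. There are therefore $O(H^2)$ groups and $O(H^2)$ rounds. By Lemmas~\ref{lem:realize} and~\ref{lem:master}, the total time, including the scaling, is $O(n)+\Ot(N^{w(K)})$.

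Let $V'$ be the scaled optimum, and consider the last round. Applying Lemma~\ref{lem:complete} in every group to an optimal scaled assignment gives
\[
N\theta^*/k\le V'+O(H^2N).
\]
By outcome (i) of Lemma~\ref{lem:realize}, the returned assignment has peak at most $N\theta^*/k+O(H^3N)$. Lemma~\ref{lem:scale} turns it into an original assignment with peak at most $V^*+CSH^3/N$, where $C$ depends only on $K$.

Choose $N=O(\eps^{-1}\log^3(1/\eps))$ large enough that $CH^3/N\le\eps/2$. Since $V^*\ge S/2$, the peak is at most $(1+\eps)V^*$. The bound on $w(K)$ is Lemma~\ref{lem:w}.
\end{proof}

\section{A lower bound on the exponent}\label{sec:lower}

By Lemma~\ref{lem:level}, a scheme with running time $O(n^\alpha\eps^{-\beta})$ for fixed $K$ decides in time $O(n^\alpha S^\beta)$ whether a level assignment exists. For a single cycle length $k$, a level assignment is a partition into $k$ parts of equal size. So the results of \cite[Theorems 1.1 and 8.1]{BDW} exclude $\beta=o(k)$ under ETH. We now show that many cycle lengths, each at most $c$, force an exponent almost quadratic in $c$. The symbols introduced in Section~\ref{sec:fptas} are free for reuse.

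A \emph{2-in-4 system} consists of $m$ equations $x_1+x_2+x_3+x_4=2$ in $0/1$ variables, where a variable may be repeated within an equation. ETH and the Sparsification Lemma \cite{IPZ} imply that, for some $\lambda>0$, no deterministic algorithm decides such systems in time $O(2^{\lambda m})$. Indeed, 3-SAT reduces to Not-All-Equal 3-SAT with a linear increase in size. Three literals are not all equal exactly when their sum plus a new variable can be made $2$. The equation $x+x+x'+x'=2$ makes $x'$ the negation of $x$.

Fix an integer $\ell\ge3$, and let $c$ be sufficiently large in terms of $\ell$. Subscripts on $O$ and $\Omega$ show what the hidden constant depends on.

\subsection{A network of residue classes}

Let $P=\lfloor(c/2)^{1/\ell}\rfloor$. Divide the primes in $(P/2,P]$, which are all odd, as evenly as possible into sets $\mathcal P_1,\dots,\mathcal P_\ell$. Below, $p$ always denotes one of these primes. Let $\mathcal D$ be the set of products of $\ell$ or $\ell-1$ primes taken from different sets. Every $d\in\mathcal D$ satisfies $2d\le c$.

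A \emph{site} is a residue class $\omega=(u\bmod d)$ with $d\in\mathcal D$, and $\chi_\omega$ is its indicator function on the integers. The site is \emph{regular} if $\gcd(u,d)=1$.

\begin{lemma}\label{lem:indep}
The indicator functions of the regular sites are linearly independent.
\end{lemma}

\begin{proof}
Suppose a nontrivial combination vanishes. Among the sites with nonzero coefficient, take $(u\bmod d)$ with $d$ least. Choose $t$ with $t\equiv u\pmod d$ and $t\equiv0\pmod p$ for all $p\nmid d$. A regular site that contains $t$ has a modulus dividing $d$. By the choice of $d$, exactly one term of the combination is nonzero at $t$, a contradiction.
\end{proof}

Let $\Gamma_i$ be a set of pairs $(p,z)$ with $p\in\mathcal P_i$ and $1\le z<p$. By the prime number theorem we can take all $\Gamma_i$ to have the same size $\gamma=\Omega_\ell(P^2/\log P)$. A \emph{word} is an element of $\Gamma_1\times\dots\times\Gamma_\ell$. There are $W=\gamma^\ell\le P^{2\ell}\le c^2/4$ words. Reading a letter $(p,z)$ as the congruence $t\equiv z\pmod p$, we identify each word with a regular site. A word with one letter deleted is also a regular site.

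We will build a system in which each $0/1$ variable $x$ is placed at a site $\omega(x)$. Each \emph{constraint} is an identity between functions, of the form
\begin{equation}\label{eq:constraint}
\sum_{x\in E}x\,\chi_{\omega(x)}=b\,\chi_\zeta,\qquad\text{where}\quad\sum_{x\in E}\chi_{\omega(x)}=2b\,\chi_\zeta .
\end{equation}
Here $E$ is a set of variables, $\zeta$ is a site, and $b\in\{1,2\}$. Each constraint is \emph{hosted} by a word $\omega$ and has a \emph{support}, which is a set of regular sites. There are two kinds.
\begin{itemize}
\item A \emph{clause} has four variables at $\omega$, with $\zeta=\omega$ and $b=2$. It says that their sum is $2$. Its support is $\{\omega\}$.
\item A \emph{link} has $b=1$, and $\zeta$ is obtained from $\omega$ by deleting a letter $(p,z)$. The site $\zeta$ is the disjoint union of $p$ sites with the modulus of $\omega$, one of which is $\omega$. The set $E$ has one variable $x$ at $\zeta$ and one variable at each of these $p$ sites. The link says that each of the latter equals $1-x$. Exactly $p-1$ of the $p$ sites are regular, and the support consists of them and $\zeta$.
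\end{itemize}
In both cases, every indicator in \eqref{eq:constraint} lies in the span of the indicators of the support. Each site of the support arises from the host by deleting one letter or changing at most one residue. So two constraints have disjoint supports if their hosts differ in at least three letters.

\begin{lemma}\label{lem:route}
For fixed $c$, a 2-in-4 system with $m\ge W^3$ equations can be transformed in polynomial time into a system of clauses and links with $O_c(m)$ variables, preserving solvability in both directions. The constraints can be divided into $R=O_\ell(m/\gamma^{\ell-2})$ \emph{layers} so that, within a layer, the hosts are distinct and the supports are pairwise disjoint.
\end{lemma}

\begin{proof}
Replace each occurrence of a variable by a separate variable. Distribute the equations evenly over the words, as clauses. It remains to enforce an equality from each occurrence of an original variable to its next occurrence. Each word is the source of at most $4\lceil m/W\rceil\le8m/W$ equalities, and the target of at most as many.

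Suppose first that variables $y,y'$ are at words that agree outside position $i$. Put a new variable $x$ at the site obtained by deleting position $i$. Add a link containing $x$ and $y$, and a link containing $x$ and $y'$, with all their other variables new. The two links can be satisfied exactly when $y=y'$.

Any two words are joined by a \emph{leg} of $\ell$ such steps, which replaces the letters from left to right. We route each equality along two legs, through an intermediate word, with a new variable at each interior point of the route. For the equalities with a given source and a given target, we choose the intermediate word by cycling through all $W$ words.

The number of equalities with a given source and a given intermediate word is at most $8m/W^2+W\le9m/W^2$. The same holds for a given intermediate word and a given target. So each ordered pair of words is joined by at most $18m/W^2$ legs. For each $i\in\{0,\dots,\ell\}$, a given word is reached after $i$ steps by the legs of exactly $W$ ordered pairs. Each such visit accounts for at most two links hosted there. Hence each word hosts $O_\ell(m/W)$ constraints.

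Say that two constraints conflict if their hosts differ in at most two letters. Each constraint conflicts with $O_\ell(\gamma^2m/W)$ others. A greedy coloring of the conflicts gives the layers.
\end{proof}

\subsection{The RSP instance}

Let $\nu$ be the number of variables in the system of Lemma~\ref{lem:route}. For each prime $p$ and each $z\in\Z_p$, create an item of cycle length $p$, the \emph{anchor} $(p,z)$. For each site $\omega=(u\bmod d)$, create one \emph{filler} of cycle length $d$ and $2\nu$ \emph{switches} of cycle length $2d$. We call $\omega$ the \emph{home} of these items. Each variable $x$ is identified with its own switch at home $\omega(x)$. All cycle lengths are at most $c$, and the joint cycle length is $k=2\prod_pp$.

The sizes are assembled from several \emph{weightings}, each of which gives nonnegative integer weights to the items. Weights that are not mentioned are zero.
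\begin{enumerate}
\item[(A)] For each $p$: give weight $1$ to each anchor $(p,z)$.
\item[(B)] For each $p$ and $z\in\Z_p$: give weight $1$ to each filler and switch whose home $(u\bmod d)$ has $p\mid d$ and $u\equiv z\pmod p$. Give weight $\mu_p=(\nu+1)\,|\{d\in\mathcal D:p\mid d\}|$ to each anchor $(p,z')$ with $z'\ne z$.
\item[(C)] For each layer: sum the following weights over its constraints \eqref{eq:constraint}. Give weight $1$ to each switch in $E$. Give weight $b$ to each filler whose home has the same modulus as $\zeta$ but is not $\zeta$.
\end{enumerate}
List the weightings as $f_1,f_2,\dots$, put $B_j=1+\sum_if_j(i)$, and define
\[
s_i=\sum_jf_j(i)\prod_{j'<j}B_{j'}.
\]
These sizes are positive by (A) and (B). No carries occur when the sizes of distinct items are added. So an assignment is level exactly when it \emph{balances} every weighting, meaning that the weight ordered at time $t$ does not depend on $t$.

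There are $O_c(1)$ weightings of kinds (A) and (B), each with $B_j=O_c(m)$. A layer has at most $W\le c^2/4$ constraints, each of total weight at most $2c$, so its weighting has $B_j\le c^3$. Therefore
\begin{equation}\label{eq:size}
n=O_c(m),\qquad S<\prod_jB_j\le m^{O_c(1)}c^{3R}.
\end{equation}

\begin{lemma}\label{lem:equiv}
The instance has a level assignment if and only if the system of clauses and links has a solution.
\end{lemma}

\begin{proof}
Call an assignment \emph{normal} if each anchor $(p,z)$ has offset $z$, and each filler and switch is ordered only at times in its home. Since the moduli are odd, a switch then has two possible offsets, one even and one odd. We read even as the value $1$ and odd as the value $0$.

For a constraint, let $F=\sum_{x\in E}x\chi_{\omega(x)}-b\chi_\zeta$. Consider the weight that this constraint contributes to (C) at time $t$ in a normal assignment. Its fillers contribute $b(1-\chi_\zeta(t))$. Its switches contribute $\sum_{x\in E}x\chi_{\omega(x)}(t)$ for even $t$, and $\sum_{x\in E}(1-x)\chi_{\omega(x)}(t)$ for odd $t$. By the second identity in \eqref{eq:constraint}, the total is
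\begin{equation}\label{eq:contribution}
b+(-1)^tF(t).
\end{equation}

Suppose the system has a solution. Take the corresponding normal assignment, and set the unused switches so that exactly $\nu$ switches at each home are even. This balances (A), and it balances (C) by \eqref{eq:contribution}. Consider the weighting (B) for $(p,z)$. At a time $t\equiv z\pmod p$, each modulus $d\in\mathcal D$ divisible by $p$ contributes $\nu$ switches and one filler, for a total of $\mu_p$. At any other time one anchor contributes $\mu_p$ and nothing else contributes. So the assignment is level.

Conversely, take a level assignment. By (A), the anchors of $p$ have distinct offsets. Let $\pi_p(z)$ be the offset of anchor $(p,z)$, so that $\pi_p$ is a permutation of $\Z_p$. In the weighting (B) for $(p,z)$, the average weight ordered per unit of time is
\[
\sum_{d\in\mathcal D,\ p\mid d}\frac dp\Bigl(\frac{2\nu}{2d}+\frac1d\Bigr)+\frac{(p-1)\mu_p}{p}=\mu_p.
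\]
At the times $t\not\equiv\pi_p(z)\pmod p$, an anchor alone supplies this weight. So every filler and switch counted in this weighting has offset congruent to $\pi_p(z)$ modulo $p$.

Now relabel the times in $\Z_k$ by applying $\pi_p^{-1}$ to the residue modulo $p$, for every $p$, and keeping the parity. By the Chinese remainder theorem this is a permutation of $\Z_k$. It maps each residue class modulo a divisor of $k$ onto a residue class with the same modulus. It therefore turns our assignment into one that is both level and normal.

Fix a layer, and let $\Phi$ be the sum of the functions $F$ of its constraints. By \eqref{eq:contribution}, $(-1)^t\Phi(t)$ is constant. Since $\Phi$ has the odd period $k/2$, comparing $t$ with $t+k/2$ shows that $\Phi=0$. The supports in the layer are disjoint, so Lemma~\ref{lem:indep} gives $F=0$ for each of its constraints. Thus all constraints hold.
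\end{proof}

\subsection{The bound on the running time}

\begin{theorem}\label{thm:lower}
Assume ETH. For every $\eta>0$ there is a $c_0$ such that, for all fixed $c\ge c_0$ and $\alpha$, the RSP with cycle lengths at most $c$ has no deterministic $(1+\eps)$-approximation scheme with running time $O\bigl(n^\alpha(1/\eps)^{c^{2-\eta}}\bigr)$.
\end{theorem}

\begin{proof}
Choose $\ell\ge3$ with $4/\ell<\eta$, put $\beta=c^{2-\eta}$, and suppose such a scheme exists. Given a 2-in-4 system with $m\ge W^3$ equations, build the instance above and run the scheme with $\eps=1/(2k^2S)$. By Lemmas~\ref{lem:level}, \ref{lem:route} and~\ref{lem:equiv}, the output is level exactly when the system is solvable.

The sizes have $O_c(m)$ bits, so counting bit operations costs only a polynomial factor. By \eqref{eq:size}, the total time is $m^{O_c(1)}c^{3R\beta}$. Since $\gamma^{\ell-2}=\Omega_\ell(c^{2-4/\ell}/\log^{\ell-2}c)$, we have
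\[
\log_2c^{3R\beta}=O_\ell\bigl(m\,c^{4/\ell-\eta}\log^{\ell-1}c\bigr).
\]
This is less than $\lambda m/2$ once $c$ exceeds a bound that depends only on $\eta$ and $\lambda$. The total time is then $O(2^{\lambda m})$, contradicting ETH.
\end{proof}

In particular, under ETH no scheme runs in time $f(k)\cdot(n/\eps)^{O(1)}$, for any function $f$. So if fixed-parameter tractability is taken to require that the degree in $1/\eps$ also be independent of $k$, then under ETH the question of \cite{HR20} has a negative answer.

\section{Concluding Remarks}\label{sec:end}

For a fixed set of cycle lengths, the RSP can be approximated in time linear in $n$ plus a term that depends only on $\eps$. Under ETH, the best exponent of $1/\eps$ for all lengths up to $c$ lies between $c^{2-o(1)}$ and $c^2/4$. The constants and logarithmic factors of our scheme grow quickly with $K$, so the improvement is asymptotic.

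We do not know whether the lower bound can be raised to $\Omega(c^2)$. Nor do we claim that $w(K)$ is the best exponent for each individual set $K$. For example, pairwise coprime lengths can be optimized separately, by the Chinese remainder theorem. Determining the best exponent from the divisibility structure of $K$ remains open.

\end{document}
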